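\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Differentially Private Multi-Step ADMM:\\ A Short Utility Proof via Edge Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) lets a network train a model without pooling its data, and noise added to the iterates makes the training differentially private. Huang and Gong (2020) state a utility bound for a version that takes several noisy local steps between communications. In this paper, we give a short proof of that bound, with the same output and the same constants. One application of Jensen's inequality on each edge handles the dual variables, the penalty terms and the inner loop together. The statement needs a correction: we show that it is false for the printed learning rate, which is indexed by the product of the outer and inner counters. We prove it with this product replaced by the running step count, when the updates are taken over the model domain. We also prove it with the product replaced by the total step count, in which case the updates may be unconstrained.
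\end{abstract}

\section{Introduction}\label{sec:intro}

Training data are often spread over many parties who cannot share them. In distributed learning, these parties minimize the sum of their empirical risks by exchanging models with their neighbours, and ADMM \citep{Boyd} is a standard way to organize the exchange. The models themselves reveal information about the data, so they are randomized to obtain differential privacy \citep{Dwork}. A utility analysis then has to determine how much accuracy survives.

\citet{ZhangZhu} perturb the primal or the dual variables of ADMM. \citet{DPADMM} linearize the local problem and add Gaussian noise to its solution. \citet{HG} repeat this noisy step $l$ times in each of $t$ iterations. Their main theorem bounds the excess empirical risk plus the disagreement between neighbours by two terms: the error of $tl$ noisy subgradient steps, and a network term of order $1/t$. Its proof introduces a test multiplier, splits the effect of the inner loop into four parts, and telescopes the edge midpoints and the dual variables separately.

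In this paper, we replace that part of the argument by one observation. In the Douglas--Rachford coordinates of distributed ADMM \citep{Bastianello}, an entire iteration, including its $l$ local steps, is a convex combination. Convexity of the squared norm then gives the network term, and the usual subgradient estimate gives the other term.

Our contributions are the following.
\begin{enumerate}
\item We prove the bound of Huang and Gong from first principles, with its exact constants, for every network and all $t$ and $l$ (Theorem~\ref{thm:main}). We do not assume that the dual variables are bounded.
\item We show that the change of learning rate in Theorem~\ref{thm:main} is needed. With the printed rate the bound fails, and no constant factor restores it (Proposition~\ref{prop:false}). Our theorem is therefore a corrected form of theirs. When $l=1$ or $t=1$, the first of our two rates is the printed one.
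\end{enumerate}

Section~\ref{sec:problem} recalls the algorithm and the bound, and Section~\ref{sec:edge} changes coordinates. Section~\ref{sec:utility} states the theorem and Section~\ref{sec:counter} the counterexample. Sections~\ref{sec:related} and~\ref{sec:conclusion} review earlier work and conclude. The Appendix proves the two results.

\section{Problem Statement}\label{sec:problem}

This section fixes the setting, the algorithm and the inequality to be proved.

\subsection{Problem Setting}

The nodes $1,\dots,n$ form an undirected graph, and $\N_i$ is the set of neighbours of node $i$. We write $\sum_{i,j}$ for $\sum_i\sum_{j\in\N_i}$, so that each edge is counted in both directions. Node $i$ has $m_i$ samples and a regularized empirical risk $L_i:\R^d\to\R$, built from a $c_1$-Lipschitz loss. Each $L_i$ is convex and $(c_2/n)$-Lipschitz. This is the form in which \citet{HG} use their hypothesis that the objective is $c_2$-Lipschitz. The model domain $\W\subseteq\R^d$ is closed and convex, with Euclidean diameter at most $D$, and $w^*$ minimizes $\sum_iL_i$ over $\W$.

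\subsection{Multi-Step Differentially Private ADMM}

The algorithm runs $t$ iterations of $l$ steps, with a penalty parameter $\rho>0$. Put $T=tl$. We give step $r\in\{1,\dots,l\}$ of iteration $k\in\{1,\dots,t\}$ the number
\[
s=(k-1)l+r,
\]
and let $I_k$ be the set of step numbers in iteration $k$. For privacy parameters $\epsilon,\delta$ and the composition constant $c_0$ of \citet{HG}, put
\[
V_i=\frac{8\,d\,c_0^2c_1^2\,tl\ln(1.25/\delta)}{\epsilon^2m_i^2},
\qquad
G_i=\Big(\frac{c_2^2}{n^2}+V_i\Big)^{1/2}.
\]
The nodes start from a common point $x_i^0=x^0\in\W$, with any $y_i^0\in\W$ and with $\gamma_i^0=0$. At step $s\in I_k$, node $i$ takes a subgradient $g_i^s$ of $L_i$ at $x_i^{s-1}$ and computes
\begin{subequations}
\begin{align}
w_i^s&=\argmin_{w\in\K}\Big\{\langle g_i^s,w\rangle+\frac{\eta_i^s}{2}\|w-x_i^{s-1}\|^2
-2\langle\gamma_i^{k-1},w\rangle+\rho\sum_{j\in\N_i}\Big\|w-\frac{y_i^{k-1}+y_j^{k-1}}{2}\Big\|^2\Big\},\label{eq:primal}\\
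x_i^s&=w_i^s+\xi_i^s.\label{eq:noisy}
\end{align}
\end{subequations}
Here $\eta_i^s>0$ is the learning rate, and the $\xi_i^s$ are independent centred isotropic Gaussians. Their calibration in \citet{HG} amounts to
\begin{equation}\label{eq:var}
\E\|\xi_i^s\|^2=\frac{V_i}{(\eta_i^s+2\rho|\N_i|)^2}.
\end{equation}
At the end of iteration $k$, the node broadcasts an average and updates its dual variable:
\begin{equation}\label{eq:dual}
y_i^k=\frac1l\sum_{s\in I_k}x_i^s,
\qquad
\gamma_i^k=\gamma_i^{k-1}-\frac\rho2\sum_{j\in\N_i}(y_i^k-y_j^k).
\end{equation}
Its output is $\hat w_i=\frac1T\sum_{s=0}^{T-1}x_i^s$.

In the notation of Huang and Gong, $x_i^s=\tilde w_i^{k,r}$ and $y_i^k=\tilde w_i^k$. They leave the initial models unspecified; Note~1 below covers unequal ones. The linear term in \eqref{eq:primal} has the sign used in their closed-form update and in their proof. Their problem restricts the models to $\W$, whereas their closed form minimizes over $\R^d$, so we treat both $\K=\W$ and $\K=\R^d$.

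\subsection{Utility Bound}

The main theorem of \citet[Section~4.1]{HG} asserts that
\begin{equation}\label{eq:bound}
\E\Big[\sum_i\big(L_i(\hat w_i)-L_i(w^*)\big)+\beta\sum_{i,j}\|\hat w_i-\hat w_j\|\Big]
\le\sum_i\Big(\frac{\sqrt2\,DG_i}{\sqrt{tl}}+\frac{\rho|\N_i|D^2+|\N_i|\beta^2/\rho}{t}\Big)
\end{equation}
when the dual domain is bounded by $\beta$ and
\begin{equation}\label{eq:printed}
\eta_i^s=\sqrt{2kr}\;G_i/D.
\end{equation}
The disagreement term is random, so we have placed it inside the expectation.

The last display of their proof telescopes as if $\eta_i^s$ were nondecreasing in $s$, and its constant requires $\sum_{k,r}(kr)^{-1/2}\le2\sqrt{tl}$. Neither holds in general. Both hold once $kr$ is replaced by $s$, which is the correction we make.

\section{Multi-Step ADMM as Edge Averaging}\label{sec:edge}

\subsection{Main Idea}

The dual and penalty terms in \eqref{eq:primal} together pull node $i$ towards one point $v_{ij}$ for each neighbour $j$. Each new $v_{ji}$ is an average of the old $v_{ji}$ and the reflections of the old $v_{ij}$ in the $l$ local iterates of node $i$. This controls the size of the points. The difference $v_{ji}-v_{ij}$ is the accumulated disagreement along the edge, so their size in turn controls the feasibility violation.

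\subsection{Our Approach}

For $j\in\N_i$ and $0\le k\le t$, define
\begin{equation}\label{eq:v}
v_{ij}^k=\frac12(y_i^k+y_j^k)-\frac12\sum_{h=1}^k(y_i^h-y_j^h).
\end{equation}
Up to scaling, these are the edge variables of \citet[Eq.~(13)]{Bastianello}. The next lemma uses only \eqref{eq:dual} and $\gamma_i^0=0$, so it holds however the $x_i^s$ are produced.

\begin{lemma}[Edge Form]\label{lem:edge}
For $1\le k\le t$, the last two terms in \eqref{eq:primal} have total gradient $2\rho\sum_{j\in\N_i}(w-v_{ij}^{k-1})$, and
\begin{align}
v_{ji}^k-v_{ij}^k&=\frac1l\sum_{s=1}^{kl}(x_i^s-x_j^s),\label{eq:diff}\\
v_{ji}^k&=\frac12v_{ji}^{k-1}+\frac1{2l}\sum_{s\in I_k}\big(2x_i^s-v_{ij}^{k-1}\big).\label{eq:avg}
\end{align}
\end{lemma}

\begin{proof}
For the gradient, substitute $-2\gamma_i^{k-1}=\rho\sum_{j\in\N_i}\sum_{h=1}^{k-1}(y_i^h-y_j^h)$. Both sides of \eqref{eq:diff} equal $\sum_{h=1}^k(y_i^h-y_j^h)$. Both sides of \eqref{eq:avg} equal $y_i^k+\frac12\sum_{h=1}^{k-1}(y_i^h-y_j^h)$.
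\end{proof}

\section{Utility Analysis}\label{sec:utility}

\subsection{Main Results}

\begin{theorem}[Utility Bound]\label{thm:main}
Let $\K$ be $\W$ or $\R^d$, and let $\eta_i^s=\sqrt{2\tau_s}\,G_i/D$. Suppose that either
\begin{enumerate}
\item[(a)] $\tau_s=s$, and $\E\|w_i^s-w^*\|^2\le D^2$ for all $i$ and $s$, which is automatic when $\K=\W$; or
\item[(b)] $\tau_s=tl$ for all $s$.
\end{enumerate}
Then \eqref{eq:bound} holds for every $\beta\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Discussion}

Case (a) is the statement that the calculation of Huang and Gong aims at. Their proof also takes the iterates to be within distance $D$ of $w^*$, and the rate agrees with \eqref{eq:printed} throughout the first iteration and at the last step of every iteration. We do not require the noisy iterates to lie in $\W$, which Gaussian noise would make impossible. Case (b) gives the same bound for their closed-form update with no hypothesis on the iterates.

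The privacy calibration is unaffected by these choices. It allows any learning rate. Moreover, the minimizer over $\W$ in \eqref{eq:primal} is the projection of the minimizer over $\R^d$, and projection does not increase sensitivity.

The simplification is in the network part of the proof, which is now the single inequality \eqref{eq:jensen}. There is no maximization over multipliers, no comparison of inner iterates with their average, and no cancellation of dual increments between two telescoping sums. That inequality holds for every realization of the noise, and it is the same for general $l$ as for $l=1$.

\textit{Note 1}: If the initial models $x_i^0\in\W$ differ, the only change in the proof is an extra summand $(x_i^0-x_j^0)/l$ on the right of \eqref{eq:output}. This adds $\frac{\beta}{tl}\sum_{i,j}\|x_i^0-x_j^0\|$ to the bound, which is at most $1/(2l)$ times its network term.

\textit{Note 2}: The proof uses $L_i(x_i^{s-1})-L_i(w^*)\le\langle g_i^s,x_i^{s-1}-w^*\rangle$ and $\|g_i^s\|^2\le c_2^2/n^2$ only in expectation. It therefore covers conditionally unbiased minibatch subgradients with this second-moment bound.

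\section{A Counterexample to the Printed Learning Rate}\label{sec:counter}

Under \eqref{eq:printed}, the step sizes $1/\eta_i^s$ jump back up at the start of each iteration. For large $l$, the noise injected at that point erases the progress made so far. This already happens with one node, where any hypothesis on the dual variables is vacuous. We use the perceptron loss $\max\{-baw,0\}$ with no regularizer and with every sample equal to $(a,b)=(1,-1)$.

\begin{proposition}[Failure of the Printed Rate]\label{prop:false}
Let $n=d=1$, $\W=[0,1]$ and $L_1(w)=\max\{w,0\}$, so that $D=c_1=c_2=1$ and $w^*=0$. Fix $t$, choose $\epsilon m_1=c_0\sqrt{8t\ln(1.25/\delta)}$, and use the rate \eqref{eq:printed}. Then the right side of \eqref{eq:bound} is at most $2/\sqrt t$ for every $l$. However, from any initial point in $\W$,
\[
\liminf_{l\to\infty}\E L_1(\hat w_1)\ge\frac12-2\sqrt{\frac2t}\quad\text{if }\K=\W,
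\qquad
\lim_{l\to\infty}\E L_1(\hat w_1)=\infty\quad\text{if }\K=\R.
\]
The second conclusion also holds with $s$ in place of $kr$.
\end{proposition}

The proof is in Appendix~\ref{app:false}, and Theorem~\ref{thm:main} does not depend on it. For either choice of $\K$, the bound thus fails at $t=100$ when $l$ is large, and taking $t$ larger defeats any constant factor. The last assertion shows that the distance condition in case (a) cannot be dropped. The example uses very large $l$ and says nothing against the experiments of Huang and Gong.

\section{Related Work}\label{sec:related}

\subsection{Distributed ADMM}

That ADMM is an instance of Douglas--Rachford splitting is classical; see \citet{EB}. \citet{DavisYin} derive ergodic bounds on both the objective and the feasibility violation from the splitting sequence, and we follow that idea. \citet{MO} analyze distributed ADMM through running sums of iterates, as in \eqref{eq:v}. \citet{Bastianello} give the edge recursion that \eqref{eq:avg} reduces to when $l=1$. \citet{Ren} combine that recursion with local gradient steps for smooth costs and communicate the last local iterate. \citet{Lan} treat nonsmooth costs with local subgradient steps in a different primal-dual method. Our addition is to observe that broadcasting the average keeps the whole iteration a convex combination, and to overwrite the unused last step so that \eqref{eq:diff} matches the output exactly.

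\subsection{Stochastic Subgradient Methods}

Step~1 of our proof is the regret calculation of \citet{Zinkevich}, with the output noise accounted for. \citet{Ouyang} use this type of estimate in stochastic ADMM. Logarithmic losses for step sizes of order $s^{-1/2}$ are known in dimension one; see \citet{OuWang} for averaged iterates and \citet{Beretta} for last iterates. Proposition~\ref{prop:false} likewise rests on the divergence of the sum of the squared step sizes, which we combine with a standard monotone coupling.

\subsection{Differentially Private ADMM-based Distributed Learning}

\citet{DPADMM} analyze one linearized noisy step per iteration. The multi-step algorithm and the form of \eqref{eq:bound} are due to \citet{HG}. The closest later analyses we know are those of \citet{RK22,RK23}, who allow multiple local updates with a central server and perturb the local objective to keep the iterates feasible. Their theorems concern that different algorithm and do not give \eqref{eq:bound} on a general graph.

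\section{Conclusion}\label{sec:conclusion}

We have derived the utility bound of multi-step differentially private ADMM from a subgradient estimate at each node and Jensen's inequality on each edge. The bound holds with its original constants when the learning rate is indexed by the running or the total number of steps, under the conditions of Theorem~\ref{thm:main}. We have also shown that it fails for the rate originally printed.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Translate so that $w^*=0$, and subtract constants so that $L_i(0)=0$. For $s\in I_k$, put
\[
Q_i^s(u)=2\rho\sum_{j\in\N_i}\langle u-v_{ij}^{k-1},u\rangle.
\]
Since $0\in\K$, the optimality condition for \eqref{eq:primal} and Lemma~\ref{lem:edge} give
\begin{equation}\label{eq:opt}
\big\langle g_i^s+\eta_i^s(w_i^s-x_i^{s-1}),\,w_i^s\big\rangle+Q_i^s(w_i^s)\le0.
\end{equation}
We use nothing else about \eqref{eq:primal}. The output does not involve step $T$, so we may overwrite that step by $w_i^T=x_i^T=0$ and define $y_i^t$ and $v_{ij}^t$ accordingly. Then \eqref{eq:opt} still holds at $s=T$, where it reads $0\le0$. All nodes now agree at times $0$ and $T$, so \eqref{eq:diff} becomes
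\begin{equation}\label{eq:output}
t(\hat w_i-\hat w_j)=v_{ji}^t-v_{ij}^t.
\end{equation}

\paragraph{Step 1: nodes.}
Fix $i$ and drop it from the notation. Write $\eta_s=\eta_i^s$, $C=c_2/n$ and $w^0=x^0$. By convexity $L(x^{s-1})\le\langle g^s,x^{s-1}\rangle$, so \eqref{eq:opt} gives
\begin{align*}
L(x^{s-1})+Q^s(w^s)
&\le\langle g^s,x^{s-1}-w^s\rangle+\frac{\eta_s}2\big(\|x^{s-1}\|^2-\|w^s\|^2-\|x^{s-1}-w^s\|^2\big)\\
&\le\frac{C^2}{2\eta_s}+\frac{\eta_s}2\big(\|x^{s-1}\|^2-\|w^s\|^2\big).
\end{align*}
For $1\le s<T$, the noise $\xi^s$ is centred and independent of the past. With $\nu_s=\E\|\xi^s\|^2$, we therefore have $\E\|x^s\|^2=\E\|w^s\|^2+\nu_s$ and $\E Q^s(x^s)=\E Q^s(w^s)+2\rho|\N|\nu_s$. Also $(\eta_{s+1}+4\rho|\N|)\nu_s\le V\eta_{s+1}/\eta_s^2$, by \eqref{eq:var} and $\eta_s\le\eta_{s+1}$. Summing over $s$ yields
\[
\E\sum_{s=1}^T\big(L(x^{s-1})+Q^s(x^s)\big)
\le\sum_{s=1}^T\frac{\eta_s}2\E\big(\|w^{s-1}\|^2-\|w^s\|^2\big)
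+\sum_{s=1}^T\frac{C^2}{2\eta_s}+\sum_{s=1}^{T-1}\frac{V\eta_{s+1}}{2\eta_s^2}.
\]
The first sum on the right equals $\frac12\eta_1\|w^0\|^2+\frac12\sum_{s=1}^{T-1}(\eta_{s+1}-\eta_s)\E\|w^s\|^2$. In both cases (a) and (b), this is at most $\eta_TD^2/2=DG\sqrt{T/2}$.

Next, $\sum_{s\le T}1/\sqrt{\tau_s}$ and $\sum_{s<T}\sqrt{\tau_{s+1}}/\tau_s$ are both at most $2\sqrt T$. This is clear in case (b). In case (a), it follows by summing
\[
\frac1{\sqrt s}\le2\sqrt s-2\sqrt{s-1}
\qquad\text{and}\qquad
\frac{\sqrt{s+1}}s\le\frac{2s}{\sqrt{s+1}}-\frac{2(s-1)}{\sqrt s}.
\]
(For the latter, multiply by $s\sqrt{s+1}$ and use $2\sqrt{s(s+1)}\le2s+1$.) Since $C^2+V=G^2$, the remaining two sums on the right total at most $DG\sqrt{T/2}$. By convexity of $L_i$, we conclude that
\begin{equation}\label{eq:node}
\E\Big[L_i(\hat w_i)+\frac1T\sum_{s=1}^TQ_i^s(x_i^s)\Big]\le\frac{\sqrt2\,DG_i}{\sqrt T}.
\end{equation}

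\paragraph{Step 2: edges.}
Apply Jensen's inequality to the convex combination \eqref{eq:avg}. Because $\|2x-v\|^2=\|v\|^2+4\langle x-v,x\rangle$, it reads
\begin{equation}\label{eq:jensen}
\|v_{ji}^k\|^2\le\frac12\|v_{ji}^{k-1}\|^2+\frac12\|v_{ij}^{k-1}\|^2+\frac2l\sum_{s\in I_k}\langle x_i^s-v_{ij}^{k-1},x_i^s\rangle.
\end{equation}
Now use \eqref{eq:output}, then $2\beta\|v\|\le\beta^2/\rho+\rho\|v\|^2$, and then \eqref{eq:jensen} summed over $i,j,k$, with $\|v_{ij}^0\|\le D$:
\[
\beta\sum_{i,j}\|\hat w_i-\hat w_j\|
\le\frac1t\sum_{i,j}\Big(\frac{\beta^2}\rho+\rho\|v_{ij}^t\|^2\Big)
\le\sum_{i,j}\frac{\beta^2/\rho+\rho D^2}{t}+\frac1T\sum_i\sum_{s=1}^TQ_i^s(x_i^s).
\]
Take expectations and add \eqref{eq:node} for all $i$. The terms $Q_i^s$ cancel, leaving \eqref{eq:bound}. \qed

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

We drop the node index. Here $V=l$ and $G^2=l+1$, so the right side of \eqref{eq:bound} is $\sqrt{2(l+1)/(tl)}\le2/\sqrt t$. The update is $w^s=\Pi(x^{s-1}-g^s/\eta_s)$, where $\Pi$ is the projection onto $\K$ and $0\le g^s\le1$. Since $\eta_s=\sqrt{2kr(l+1)}$,
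\begin{equation}\label{eq:drift}
\sum_{s\in I_k}\frac{g^s}{\eta_s}\le\sqrt{\frac2k},
\qquad
\operatorname{Var}\xi^s\ge\frac1{4kr}.
\end{equation}

\paragraph{The case $\K=\R$.}
The total drift is at most $2\sqrt{2t}$, so $\hat w\ge Z-2\sqrt{2t}$ with $Z=\sum_{s<T}(1-s/T)\xi^s$. The centred Gaussian $Z$ has variance at least $\sum_{r\le l/2}1/(16r)$, from the first iteration alone. Hence $\E L(\hat w)\ge\E\max\{Z,0\}-2\sqrt{2t}\to\infty$. Replacing $kr$ by $s\ge kr$ preserves both the drift bound and the first iteration, so the conclusion is the same.

\paragraph{The case $\K=[0,1]$.}
Fix $k$, and write $w_r$ and $\xi_r$ for the variables at step $r$ of iteration $k$. Consider two walks without drift,
\[
p_1=0,\quad q_1=1,\qquad p_{r+1}=\Pi(p_r+\xi_r),\quad q_{r+1}=\Pi(q_r+\xi_r).
\]
The map $\Pi$ is nondecreasing and $1$-Lipschitz. By induction and \eqref{eq:drift}, we get $p_r\le q_r$ and $w_r\ge p_r-\sqrt{2/k}$.

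Let $S_r=\xi_1+\dots+\xi_{r-1}$. Once the walks meet, they stay together. So if $p_r<q_r$, then up to time $r$ the lower walk has not touched $1$ and the upper walk has not touched $0$. In that event $S_r\le p_r<1$ and $0<q_r\le1+S_r$. By the symmetry of the noise, $q_r$ has the law of $1-p_r$. Therefore
\[
1-2\E p_r=\E(q_r-p_r)\le\Pr\big[|S_r|<1\big].
\]
The centred Gaussian $S_r$ has variance at least $(\ln r)/(4k)$. The last probability thus tends to $0$ as $r\to\infty$, uniformly in $l\ge r$. As $\E x^s=\E w^s$, it follows that
\[
\liminf_{l\to\infty}\frac1l\sum_{s\in I_k}\E x^s\ge\frac12-\sqrt{\frac2k}.
\]
Finally, $\E L(\hat w)\ge\E\hat w\ge\frac1T\sum_{s=1}^T\E x^s-\frac1T$. Averaging over $k$ and using $\sum_{k\le t}k^{-1/2}\le2\sqrt t$ completes the proof. \qed

\end{document}
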